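# CORNERS AND THE LIMITS OF THE POLYNOMIAL APPROACH TO MULTITASK PRINCIPAL–AGENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

This paper studies the sum of squares relaxation that Renner and Schmedders proposed for moral hazard with several tasks. We assume polynomial utilities and an action set described by Archimedean constraints whose active gradients are linearly independent. Generic problems are obtained by tilting the principal's payoff and perturbing the effort cost by a polynomial of sufficiently high degree. For such problems, the relaxation of degree $d$ with zero tolerance is either exact for large $d$ or loses an amount of order exactly $d^{-2}$. If no two action constraints can bind together, the first case is generic. If two can, the loss is at least of order $d^{-2}$ on an open set of problems with three outcomes. Redundant constraints restore generic exactness when at most four constraints can bind together. When five can, every finite list of redundant constraints fails on an open set of problems with six outcomes.

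KEYWORDS: Moral hazard, multitasking, sums of squares, finite convergence, degree lower bounds, copositive forms.

## 1. INTRODUCTION

AN ACTION IS INCENTIVE COMPATIBLE when the agent's loss from deviating is nonnegative on the whole action set. Renner and Schmedders (2015) replaced this condition by a sum of squares certificate. For scalar effort their reformulation is exact. For several tasks they obtained a convergent relaxation with a degree $d$ and a tolerance $\varepsilon>0$ in the incentive constraint. They expected zero tolerance to make the program infeasible. They also reported that the relaxation often seems exact in applications, and they raised the question of when a finite degree suffices.

A theorem of Nie (2014) suggests an optimistic answer. Under the Archimedean condition, the sum of squares hierarchy for a generic polynomial optimization problem is exact at a finite degree. The agent's objective at the optimal contract, however, need not be generic, because the principal chooses it. If she wants full effort on several tasks, she may cut each bonus until the agent's marginal gain from that task is zero. Strict complementarity, on which Nie's theorem relies, then fails.

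In this paper, we determine what this costs. Throughout, utilities are polynomial, and the constraints on actions are Archimedean and have linearly independent active gradients. Genericity refers to perturbations of the principal's payoff and of the effort cost, defined in Section 2.3.

Theorem 1 shows that generically the tolerance can be set to zero, and that only two behaviors then occur. Either some finite degree is exact, or the principal's loss lies between two positive multiples of $d^{-2}$. A single Hessian decides between the two.

Theorem 2 classifies action sets by the largest number $\kappa$ of constraints that can bind together. A ball has $\kappa=1$, and the cube $[0,1]^L$ has $\kappa=L$.

| | $\kappa\le1$ | $2\le\kappa\le4$ | $\kappa\ge5$ |
|---|---|---|---|
| Original constraints | generically exact | inexact on an open set | inexact on an open set |
| With redundant constraints | generically exact | generically exact with pairwise products | inexact on an open set, for each finite list |

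The open sets surround problems with risk neutrality and limited liability. On them the loss is at least of order $d^{-2}$, even if the tolerance is a small multiple of $d^{-4}$.

The closest earlier work concerns one fixed polynomial. Marshall (2006) and Nie (2014) proved exactness under classical optimality conditions, and Huang (2026) bounded the required degree. Baldi and Slot (2024) used a corner of the square to prove an error of at least order $d^{-8}$. Blomenhofer et al. (2026) announced, with formal verification, that the worst-case error under our assumptions on the action set has order $d^{-4}$. Zhao and Gan (2026) obtained the same order on the torus. By Nie's theorem, the hard instances for such bounds are exceptional. Our lower bounds hold on open sets, and they measure the principal's loss, which has the larger order $d^{-2}$. The threshold of five tasks also differs from that for individual polynomials, where no finite list of constraints suffices from dimension three onward (Scheiderer (2000)).

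In bilevel optimization, Jeyakumar, Lasserre, Li, and Pham (2016) proved asymptotic convergence of semidefinite relaxations. Stable failures of lower-level strict complementarity are known from Jongen and Shikhman (2012) and Jiang, He, Hong, and Zhang (2026). To our knowledge, their consequences for the exactness and the rate of the relaxation have not been determined.

Several ideas in the proofs have earlier sources. Counting generic best responses goes back to Mirrlees (1999), and our genericity argument is in the spirit of Drusvyatskiy, Ioffe, and Lewis (2016). The lower bound combines the comparison of lowest-order terms in Scheiderer (2000) with the use of Markov's inequality in Stengle (1996). Dickinson, Dür, Gijben, and Hildebrand (2013) used diagonal scalings of copositive matrices to defeat a related hierarchy.

Section 2 sets up the model, and Section 3 collects background. Section 4 states the theorems and gives an example. Sections 5 and 6 contain the proofs. Section 7 discusses limitations and concludes.

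## 2. THE MODEL AND ITS RELAXATION

### 2.1. *The Principal–Agent Problem*

The principal chooses a contract $w\in W\subset\mathbb R^N$ and recommends an action $a$ in
$$A=\{b\in\mathbb R^L: g_1(b)\ge0,\dots,g_m(b)\ge0\}.$$
The expected utilities of the principal and the agent are $U$ and $V$. The *regret* of a pair $x=(w,a)$ is the function
$$f_x(b)=V(w,a)-V(w,b).$$
The pair is incentive compatible if $f_x\ge0$ on $A$. The principal's problem is
$$U^*=\max\{U(x): x\in W\times A,\ V(x)\ge\underline V,\ f_x\ge0\text{ on }A\}.\tag{1}$$

An *extension* of $g$ is a finite list $h$ of polynomials that contains $g_1,\dots,g_m$ and whose members are nonnegative on $A$. Put $h_0=1$ and
$$\mathcal M_d(h)=\Big\{\sum_{j\ge0}\sigma_jh_j:\ \sigma_j\text{ a sum of squares},\ \deg(\sigma_jh_j)\le2d\Big\},\qquad\mathcal M(h)=\bigcup_d\mathcal M_d(h).$$

ASSUMPTION 1—Actions: *The set $A$ is nonempty. The list $g$ is Archimedean, that is, $R-|b|^2\in\mathcal M(g)$ for some $R$. At each $b\in A$, the gradients of the constraints in $J(b)=\{i:g_i(b)=0\}$ are linearly independent.*

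ASSUMPTION 2—Contracts and Utilities: *The set $W$ is nonempty, compact, and semi-algebraic. The functions $U$ and $V$ are polynomials.*

Let $\kappa=\max_{b\in A}|J(b)|$. After rescaling the constraints, we may assume that $\sum_ig_i<1$ on $A$.

### 2.2. *The Sum of Squares Relaxation*

Given an extension $h$, define
$$U_{d,\varepsilon}=\sup\{U(x):x\in W\times A,\ V(x)\ge\underline V,\ f_x+\varepsilon\in\mathcal M_d(h)\},\tag{2}$$
with $\sup\emptyset=-\infty$. For $h=g$, this is program (18) of Renner and Schmedders (2015) after their variable $\rho$ is eliminated. Including all products of distinct constraints in $h$ gives the Schmüdgen version.

Write $U_d=U_{d,0}$. With zero tolerance, every feasible pair is incentive compatible, so $U_d\le U_{d+1}\le U^*$. The relaxation is *exact* if $U_d=U^*$ for some $d$.

### 2.3. *Generic Problems*

Fix an integer $D\ge\max\{N+4,\deg g_1,\dots,\deg g_m\}$, and let $\mathcal P_D$ be the space of polynomials in the action of degree at most $D$. Fix also a vector-valued polynomial $\phi$ such that $|x-x'|\le C|\phi(x)-\phi(x')|$ on $W\times A$ for some $C$. For $\xi=(\theta,c)$ with $c\in\mathcal P_D$, *problem $\xi$* is problem (1) with utilities
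$$U(x)+\theta\cdot\phi(x)\qquad\text{and}\qquad V(w,a)-c(a).$$
One may take $\phi(x)=x$. If the outcome probabilities $\mu_i(a)$ are positive polynomials, one may instead take $\phi=(\mu_1w_1,\dots,\mu_Nw_N,a)$, which preserves the expected utility form.

DEFINITION 1: Let $\Theta$ be the set of $\xi$ for which problem $\xi$ is feasible. A property holds *generically* if it holds on an open subset of $\Theta$ whose complement in $\Theta$ has Lebesgue measure zero.

## 3. NONNEGATIVE POLYNOMIALS AND THEIR ZEROS

### 3.1. *Strict and Definite Zeros*

Near $b\in A$, we use a chart $\chi=(y,z)$ centered at $b$. Here $y_i=g_i$ for $i\in J(b)$, and $z$ consists of suitably chosen original coordinates. In this chart, $A$ is $\{y\ge0\}$.

Suppose that $f(b)=0$, $\partial_zf(b)=0$, and $\lambda_i:=\partial_{y_i}f(b)\ge0$ for all $i\in J(b)$. These conditions hold at every zero in $A$ of a polynomial that is nonnegative on $A$. Let
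$$I(b)=\{i\in J(b):\lambda_i=0\}.$$
The *critical Hessian* $H$ is the Hessian of $f$ at $b$ in the variables $(y_I,z)$. It is a quadratic form $v\mapsto H[v]$ on the space $E$ of these variables. Equivalently, $H$ is the Hessian of $f-\sum\lambda_ig_i$, restricted to the tangent space of the constraints with $\lambda_i>0$. Let $K=\{v\in E:v_I\ge0\}$. If $f\ge0$ on $A$, then $H\ge0$ on $K$.

We call the zero $b$ *strict* if $H>0$ on $K\setminus\{0\}$, and *definite* if $H>0$ on $E\setminus\{0\}$. By the usual second-order sufficient condition, $f$ is positive on a punctured neighborhood in $A$ of a strict zero.

### 3.2. *Known Results*

PROPOSITION 1—Putinar (1993), Marshall (2006), Nie (2014): *Let $g$ be any Archimedean list, and let the polynomial $f$ be nonnegative on $\{g\ge0\}$. Suppose that at each zero $b$ of $f$ in this set, if there is any, the active gradients are linearly independent, $I(b)=\emptyset$, and $H$ is positive definite. Then $f\in\mathcal M(g)$.*

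A quadratic form is *copositive* if it is nonnegative on the nonnegative orthant. It is *strictly copositive* if it is positive there except at the origin.

PROPOSITION 2—Diananda (1962), Hall and Newman (1963): *A copositive form in at most four variables is the sum of a positive semidefinite form and a form with nonnegative coefficients. In five variables, the Horn form $(\sum y_i)^2-4\sum_{i \bmod 5}y_iy_{i+1}$ spans an extreme ray of the copositive cone and is not positive semidefinite.*

We use three classical facts about a univariate polynomial $p$ of degree $n$.

- If $p\ge0$ on $\mathbb R$, then $p$ is a sum of squares.
- If $p\ge0$ on $[0,1]$, then $p=\sigma_0+t(1-t)\sigma_1$ with sums of squares $\sigma_i$ and both terms of degree at most $n+1$ (Lukács).
- On an interval of length $T$, we have $\max|p'|\le(2n^2/T)\max|p|$ (Markov).

We also use standard facts from Bochnak, Coste, and Roy (1998). Sets defined by first-order formulas over the reals are semi-algebraic, and semi-algebraic correspondences have semi-algebraic selections. A semi-algebraic map on an open set is smooth outside a set of lower dimension. A semi-algebraic set with empty interior has lower dimension, and so does its closure.

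### 3.3. *Two Tools*

LEMMA 1: *If the polynomial $f$ is nonnegative on $A$ and all its zeros in $A$ are definite, then $f\in\mathcal M(g)$.*

PROOF: The zeros are isolated, so there are finitely many. Let $r_i(b)$ be the product of $|b-b'|^2$ over the zeros $b'$ with $i\notin I(b')$. For $0<\delta\le1$, let $A_\delta$ be defined by the constraints $g_i+\delta r_i^2$ and by a ball constraint in $\mathcal M(g)$ that is slack on $A$. All these constraints belong to $\mathcal M(g)$.

At a zero $b'$, the constraints indexed by $I(b')$ have become slack. The others keep their derivatives up to order two. Hence $b'$ satisfies the conditions of Proposition 1 for $A_\delta$, and $f>0$ on a punctured neighborhood of $b'$ in $A_1$. The compact sets $A_\delta$ decrease to $A$. For small $\delta$, therefore, $f$ is nonnegative on $A_\delta$ and has no new zeros. Proposition 1 applies. *Q.E.D.*

The second tool is the Fejér polynomial. For even $n\ge2$, let $T_n$ be the Chebyshev polynomial and put
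$$\psi_n(t)=\frac{1-T_n(1-2t)}{2n^2t}.$$
We have $\psi_n(\sin^2u)=\sin^2(nu)/(n\sin u)^2$ and $\psi_n(-\sinh^2u)=\sinh^2(nu)/(n\sinh u)^2\ge1$. Also $\psi_n<0$ for $t>1$. Consequently,
$$\psi_n(0)=1,\qquad0\le\psi_n(t)\le\min\{1,(n^2t)^{-1}\}\ \text{ on }(0,1],\qquad\frac{1-\psi_n(t)}{t}\ge0\ \text{ on }\mathbb R.\tag{3}$$

## 4. EXACTNESS AND THE RATE OF CONVERGENCE

### 4.1. *The Main Theorems*

THEOREM 1: *Suppose Assumptions 1 and 2 hold and $h=g$. Generically, problem $\xi$ has a unique solution $x^*=(w^*,a^*)$, and one of the following holds for the critical Hessian $H$ of $f_{x^*}$ at $a^*$.*

(1) *$H$ is positive definite, and the relaxation is exact.*

(2) *$H$ has a negative eigenvalue, and there are $\gamma,C>0$, depending on the problem, such that for all large $d$,*
$$\gamma d^{-2}\le U^*-U_d\le Cd^{-2}.$$

A *limited liability problem* has $W=[0,2]^N$, polynomial outcome probabilities, two risk-neutral parties, and an additively separable polynomial effort cost.

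A *perturbation of size $\eta$* replaces $U$ and $V$ by polynomials of any degree within $C^2$ distance $\eta$, and changes $\underline V$ by at most $\eta$. The distance is measured on a fixed ball containing $W\times A$ in its interior.

DEFINITION 2: A problem is *robustly inexact for $h$* if every perturbation of sufficiently small size admits a constant $\gamma>0$ such that
$$U_{d,\varepsilon}\le U^*-\gamma d^{-2}\qquad\text{for all }d\ge1\text{ and }0\le\varepsilon\le\gamma d^{-4}.\tag{4}$$

THEOREM 2: *Suppose Assumption 1 holds.*

(1) *If $\kappa\le1$, then for all data satisfying Assumption 2, the relaxation with $h=g$ is generically exact.*

(2) *If $\kappa\ge2$, then some limited liability problem with action set $A$ and three outcomes is robustly inexact for $g$.*

(3) *If $\kappa\le4$ and $h$ consists of the $g_i$ and the products $g_ig_j$, then for all data satisfying Assumption 2, the relaxation is generically exact.*

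(4) *If $\kappa\ge5$, then for every extension $h$, some limited liability problem with action set $A$ and six outcomes is robustly inexact for $h$.*

Every finite description of $A$ by weak polynomial inequalities is contained in an extension of $g$, so part (4) covers all such descriptions.

Both exponents in (4) are sharp. For the loss, this follows from Theorem 1. For the tolerance, Theorem 2.19 of Blomenhofer et al. (2026) states that under Assumption 1, each $f\ge0$ on $A$ satisfies $f+Cd^{-4}\in\mathcal M_d(g)$ for some $C$ and all large $d$. Our proofs do not use that result.

### 4.2. *An Illustrative Example*

EXAMPLE 1: Let $A=[0,1]^2$, described by its four linear constraints. Outcomes $0,1,2$ yield outputs $0,3,4$, and outcome $i\in\{1,2\}$ has probability $a_i/3$. Both parties are risk-neutral, $W=[0,2]^3$, and $\underline V=0$. The tasks are strong substitutes, with effort cost
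$$c_0(a)=(a_1^2+4a_1a_2+a_2^2)/18.$$
Let $\lambda_i=(w_i-w_0)/3-\partial_ic_0(a)$ be the agent's marginal gain from task $i$. Then
$$U=a_1+\tfrac43a_2-2c_0(a)-w_0-a_1\lambda_1-a_2\lambda_2.\tag{5}$$
Incentive compatibility requires $a_i\lambda_i\ge0$. The sum of the first three terms is strictly increasing in each $a_i$. Hence the best candidate has $a=(1,1)$, $w_0=0$, and $\lambda=0$, which gives $w=(0,1,1)$. With $y_i=1-b_i$, its regret is
$$f=(y_1^2+4y_1y_2+y_2^2)/18.$$
This is nonnegative on $A$, and the agent receives $1/3$. The candidate is therefore the unique solution.

Suppose that $f=\sigma_0+\sum\sigma_iy_i+\sum\sigma_i'(1-y_i)$ with sums of squares as multipliers. Comparing constant and linear terms shows that all multipliers vanish at $y=0$. The quadratic part of the right side is then positive semidefinite. But $f<0$ at $y=(1,-1)$, so the optimal contract has no certificate of any degree. Section 6 shows that this problem is robustly inexact.

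## 5. PROOF OF THEOREM 1

### 5.1. *The Agent's Problem at a Generic Optimum*

Let $\Phi(\xi)$ be the value of problem $\xi$.

PROPOSITION 3: *There is an open semi-algebraic set $\Omega$ of full measure in $\Theta$ with the following properties. On $\Omega$, the solution $x(\xi)=(w,a)$ is unique, $\Phi$ and $x$ are smooth, $\nabla_\theta\Phi=\phi(x)$, and $I(a)$ and $J(a)$ are locally constant. Moreover, the regret $f$ of the solution satisfies:*

(1) *$f$ has at most $N+1$ zeros in $A$.*

(2) *Every zero other than $a$ is definite.*

(3) *The zero $a$ is strict, and its critical Hessian is positive definite or has a negative eigenvalue.*

PROOF: The function $\Phi$ is semi-algebraic. Wherever it is differentiable, the envelope inequality gives $\phi(x)=\nabla_\theta\Phi$ for every solution $x$, so the solution is unique. This proves the initial assertions.

Properties (1)–(3) are semi-algebraic in $\xi$. It suffices to show that none of them fails throughout an open set. We may shrink such a set so that any given semi-algebraic selections are smooth and any given index sets and ranks are constant. Fix $\xi_0=(\theta_0,c_0)$ in the resulting set.

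*Step 1: Counting zeros.* Let $\Psi(\xi)$ be the agent's utility at the solution. Let $T\subset\mathcal P_D$ be the kernel of the derivative of $w$ with respect to $c$. Its codimension is at most $N$.

If $b$ is a zero of $f$ at $\xi_0$, then the nonnegative function $\xi\mapsto\Psi(\xi)-V(w(\xi),b)+c(b)$ vanishes at $\xi_0$. Differentiating gives $p(b)=-\nabla_c\Psi\cdot p$ for all $p\in T$. Thus each $p\in T$ is constant on the zero set. Evaluations at $N+2$ distinct points are linearly independent on $\mathcal P_D$, so $N+2$ zeros would impose $N+1$ independent conditions on $T$. This proves (1).

*Step 2: Cost changes that preserve the solution.* Let $\Lambda$ be the space of $p\in\mathcal P_D$ that vanish at all zeros of $f$ in $A$ and satisfy $\nabla p(a)=0$ and $\partial_z^2p(a)=0$. We claim that for each $p\in\Lambda$ there is a smooth curve $\xi_t=(\theta_t,c_t)$ through $\xi_0$, defined for small $|t|$, such that
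$$x(\xi_t)=x(\xi_0),\qquad\dot c_0=p.\tag{6}$$

Put $p_0(b)=\sum_{i\in J(a)}g_i(b)+|b-a|^2$. For $\delta>0$, the polynomial $\pm p+\delta p_0$ has a definite zero at $a$ and is positive at the other zeros of $f$. Hence $f+t(\pm p+\delta p_0)\ge0$ on $A$ for small $t>0$. Adding $t(\pm p+\delta p_0)$ to the cost does not affect participation, so it leaves $x(\xi_0)$ feasible. Therefore $\nabla_c\Phi\cdot(\pm p+\delta p_0)\ge0$. Letting $\delta\to0$ gives $\nabla_c\Phi\cdot p=0$.

The same equality holds at each nearby $(\theta,c_0)$ with the same solution, because $f$ and $\Lambda$ are unchanged there. By the constant rank theorem, these $\theta$ form a manifold with tangent space $\ker\Phi_{\theta\theta}$. Differentiating along it shows that $\Phi_{\theta c}p$ is orthogonal to $\ker\Phi_{\theta\theta}$. Since $\Phi_{\theta\theta}$ is symmetric, some $\dot\theta$ solves
$$\Phi_{\theta\theta}\dot\theta+\Phi_{\theta c}p=0.$$
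The constant rank theorem, now applied to $\xi\mapsto\nabla_\theta\Phi=\phi(x(\xi))$, gives the curve (6). Along it, the regret $f_t$ satisfies $\dot f_0=p$.

We will use two kinds of elements of $\Lambda$.

- At a zero $b\ne a$, we can prescribe any Taylor polynomial of order two without constant term. For each zero other than $b$, take an affine function that vanishes there but not at $b$, and cube the one for $a$. Multiply their product by a suitable quadratic. The degree is at most $N+4$.
- At $a$, we can similarly prescribe any Taylor polynomial of order three that is compatible with the definition of $\Lambda$. The degree is at most $N+3$.

*Step 3: At every zero, $\partial_z^2f$ is positive definite.* Otherwise, select smoothly in $\xi$ a zero $b$ and a unit vector $v$ in the kernel of $\partial^2_zf(b)$. We may assume that $J(b)$ is constant, and that $b=a$ either everywhere or nowhere.

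Along a curve (6), write $F_t(z)=f_t(0,z)$ in the chart at $b(\xi_0)$, and let $z_t$ be the selected zero. At an unconstrained local minimum, the cubic Taylor term vanishes on the kernel of the Hessian. By polarization, the third derivative vanishes on every triple of kernel vectors. In particular,
$$\nabla F_t(z_t)=0,\qquad\nabla^2F_t(z_t)v_t=0,\qquad\nabla^3F_t(z_t)[v_t,v_t,v_t]=0.\tag{7}$$
We differentiate these identities at $t=0$.

If $b\ne a$, choose $p$ equal to $|z|^2$ up to order two at $b$. The first identity shows that $\dot z$ is in the kernel. The second, paired with $v$, gives $2+\nabla^3F_0[\dot z,v,v]=0$. The last term vanishes, a contradiction.

If $b=a$, then $z_t=0$. Choose $p$ equal to $(v\cdot z)^3$ up to order three at $a$. The second identity shows that $\dot v$ is in the kernel. The third gives $6+3\nabla^3F_0[\dot v,v,v]=0$, again a contradiction.

*Step 4: Zeros other than $a$.* Suppose that a smoothly selected zero $b\ne a$ has $\lambda_i=0$ throughout an open set. Choose $p$ equal to $y_i$ up to order two at $b$. The first identity in (7) and Step 3 give $\dot z=0$. Then $\dot\lambda_i=1$, which is impossible. Thus $I(b)=\emptyset$, and Step 3 proves (2).

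*Step 5: The zero $a$.* Choose $p$ equal to $|y_I|^2$ up to order two at $a$, where $I=I(a)$. Along (6), the critical Hessian satisfies $\dot H_0[v]=2|v_I|^2$. Suppose that $H_0[v]=0$ for some $v\ne0$. Step 3 gives $v_I\ne0$, so $H_t[v]<0$ for small $t<0$.

This is impossible if $v\in K$, so $a$ is strict. It also shows that $H$ cannot be positive semidefinite and singular throughout an open set. *Q.E.D.*

### 5.2. *Constructing Certificates*

The first lemma isolates the difficulty in a copositive form. The second shows that a linear term of size $d^{-2}$ removes it. We write $g_I=(g_i)_{i\in I}$ and $p_I=\sum_{i\in I}g_i$.

LEMMA 2: *Let the polynomial $f\ge0$ on $A$ have a strict zero $a$ with $I=I(a)\ne\emptyset$, and let all its other zeros in $A$ be definite. Then there are a strictly copositive form $Q$ with rational coefficients, a sum of squares $\tau$, and a positive integer $e$ such that*
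$$f_1=f-\tau Q(g_I)\qquad\text{and}\qquad f_2=f_1+(e-\tau)p_I$$
*both belong to $\mathcal M(g)$.*

PROOF: Since $a$ is strict, the Schur complement $S(y)=\frac12\min_zH[(y,z)]$ is strictly copositive. Choose a rational, strictly copositive $Q$ such that $S-Q$ is positive definite. Then $H-2Q$ is positive definite on $E$.

Fix $R>\operatorname{diam}(A)^2$ and let
$$\tau_n(b)=\Big(1-\frac{|b-a|^2}{R}\Big)^{2n}\prod_{b'}\frac{|b-b'|^4}{|a-b'|^4},$$
where $b'$ runs over the other zeros. For each $n$, every zero of $f$ is a definite zero of $f-\tau_nQ(g_I)$. On $A$, this polynomial is at least $f-\tau_0Q(g_I)$, so it is positive on punctured neighborhoods of the zeros that do not depend on $n$. Outside these neighborhoods, $\tau_n\to0$ uniformly. Thus Lemma 1 applies to $f_1$ when $\tau=\tau_n$ and $n$ is large.

Take $e>\max_A\tau$. Then $f_2\ge f_1$ on $A$, and each zero of $f_2$ is a zero of $f_1$ at which $g_I=0$. There the added term makes the multipliers indexed by $I$ positive and leaves the others unchanged. It vanishes on $\{g_I=0\}$, so the new critical Hessian is a restriction of the old one. Lemma 1 therefore applies to $f_2$. *Q.E.D.*

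LEMMA 3: *If $Q$ is strictly copositive on $\mathbb R^I$, there is an integer $C$ such that, for all even $n\ge2$,*
$$Q(g_I)+Cn^{-2}p_I\in\mathcal M_{Cn}(g).$$

PROOF: Let $\ell=\sum_{i\in I}y_i$. Proposition 1 gives $1-p_I\in\mathcal M(g)$. It therefore suffices to represent $Q+O(n^{-2})\ell$ in $\mathcal M(y,1-\ell)$ with degree $O(n)$ and then to substitute $y=g_I$.

The list $(y,1-\ell,\ell-1)$ is Archimedean, and $Q$ is positive on the simplex it defines. By Proposition 1, there are sums of squares such that on the hyperplane $\ell=1$,
$$Q=\sigma_0+\sum y_i\sigma_i=\sum y_i(\sigma_0+\sigma_i).$$
Substituting $y/\ell$ and clearing denominators gives an odd integer $j$ and sums of squares $\tilde\sigma_i$ with
$$\ell^jQ=\sum y_i\tilde\sigma_i.\tag{8}$$

Put $\omega=1-(1-\psi_n(\ell))^j$ and $\alpha=j/n^2$. By (3), $1-\omega$ is $\ell^j$ times a sum of squares. For $\ell\in[0,1]$, we have $0\le\omega\le j\psi_n(\ell)$, and hence $\ell\omega\le\alpha$. Choose $B>0$ such that $Q+B|y|^2$ is positive semidefinite. Expansion verifies the identities
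$$Q+B\alpha\ell=(1-\omega)Q+\omega\,(Q+B|y|^2)+B\sum_i(\alpha y_i-\omega y_i^2),$$
$$\alpha(\alpha y_i-\omega y_i^2)=y_i(\alpha-\omega y_i)^2+y_i^2\,\omega(\alpha-\ell\omega)+y_i^2\omega^2(\ell-y_i).$$

The term $(1-\omega)Q$ has a representation by (8). The univariate polynomials $\omega$ and $\omega(\alpha-\ell\omega)$ are nonnegative on $[0,1]$. They have representations by Lukács's theorem and the identity $\ell(1-\ell)=\ell(1-\ell)^2+(1-\ell)\ell^2$, and they appear multiplied by sums of squares. The remaining terms are squares times $y_i$ or times $\ell-y_i=\sum_{i'\ne i}y_{i'}$. All degrees are $O(n)$. *Q.E.D.*

### 5.3. *An Obstruction to Certificates*

We now show that the argument in Example 1 survives errors of size $o(d^{-2})$ in the contract.

LEMMA 4: *Let $n\ge2$ be even, and let $G$ be a real polynomial in $q$ variables of degree at most $n$. If $|G(t)|\le(1+|t|)^2$ on $[0,n^2]^q$, then $|G|\le C_q$ on the complex polydisc $\{|t_l|\le1/5\text{ for all }l\}$, where $C_q$ depends only on $q$.*

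PROOF: Let $\hat\psi(t)=\psi_n(t/n^2)$. By (3), $0\le\hat\psi(t)\le\min\{1,2/(1+t)\}$ on $[0,n^2]$. Hence $\hat G=G\prod_l\hat\psi(t_l)^2$ is bounded by $4^q$ on the cube and has degree at most $3n$ in each variable.

By Markov's inequality, each differentiation multiplies this bound by at most 18. Taylor expansion at the origin gives $|\hat G(t)|\le4^q\exp(18\sum|t_l|)$ for complex $t$. The same argument gives $|\hat\psi(t)-1|\le\exp(2|t|)-1<1/2$ for $|t|\le1/5$. Dividing $\hat G$ by $\prod_l\hat\psi(t_l)^2$ proves the claim. *Q.E.D.*

Let $x=(w,a)$ be incentive compatible, and let $I$, $J$, and $H$ refer to $f_x$ at $a$. Let $\Gamma$ be the manifold $\{y_i=0:i\in J\setminus I\}$ near $a$, with coordinates $(y_I,z)$. Given an extension $h$ and a point $b\in\Gamma$, let $o_j(b)\in\{0,1,2,3\}$ be the order of vanishing of $h_j|_\Gamma$ at $b$, capped at three. Let $H_j(b)$ be the Hessian of $h_j|_\Gamma$ at $b$.

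PROPOSITION 4: *Let $x_n=(w_n,a_n)\to x$ be incentive compatible pairs with the same sets $I$ and $J$ as $x$, and with $o_j(a_n)=o_j(a)$ for all $j$. Suppose that $x_n'\in W\times A$, $\varepsilon_n\ge0$, and $d_n\ge1$ satisfy*
$$f_{x_n'}+\varepsilon_n\in\mathcal M_{d_n}(h),\qquad d_n^2|x_n'-x_n|\to0,\qquad d_n^4\varepsilon_n\to0.$$
*Then there are a positive semidefinite form $P$ and numbers $\alpha_j\ge0$ such that*
$$H=P+\sum_{j:\,o_j(a)=2}\alpha_jH_j(a).\tag{9}$$
*For $h=g$, the condition on orders holds automatically, and (9) says that $H$ is positive semidefinite.*

PROOF: Enlarging $d_n$ slowly, we may assume that $d_n\to\infty$. Write $F_n=f_{x_n'}+\varepsilon_n=\sum_j\sigma_{n,j}h_j$. The $F_n$ have bounded degree and converge to $f_x$.

The gradient of $f_{x_n}|_\Gamma$ vanishes at $a_n$, so that of $F_n|_\Gamma$ is $o(d_n^{-2})$ there. For $i\in J\setminus I$ and large $n$, we have $\partial_{y_i}F_n(a_n)>0$ and $y_i(a_n')\ge0$. Taylor's formula in the chart gives $\varepsilon_n=F_n(a_n')\ge F_n(a_n)-o(d_n^{-4})$. Since $F_n(a_n)\ge0$, we obtain
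$$F_n(a_n)=o(d_n^{-4}),\qquad\nabla(F_n|_\Gamma)(a_n)=o(d_n^{-2}).\tag{10}$$

Next we approximate $\Gamma$ by a polynomial map. Identify $E$ with $\mathbb R^q$, and let $\mathbf 1_J$ be the vector with all $y$-coordinates equal to one and $z=0$. Let $\pi_n$ be the Taylor polynomial of order four at the origin of
$$v\mapsto\chi^{-1}\big(\chi(a_n)+v+|v|^4\mathbf 1_J\big),\qquad v\in E.$$
Uniformly in large $n$,
$$\chi(\pi_n(v))=\chi(a_n)+v+|v|^4\mathbf 1_J+O(|v|^5).$$
Hence $\pi_n([0,\rho]^q)\subset A$ for some fixed $\rho>0$. Moreover, composition with $\pi_n$ agrees with restriction to $\Gamma$ up to order three.

Put $\nu=8d_n$ and
$$G_{n,j}(t)=\nu^4(\sigma_{n,j}h_j)\big(\pi_n(\rho t/\nu^2)\big).$$
These polynomials have degree at most $\nu$ and are nonnegative on $[0,\nu^2]^q$. By (10), their sum over $j$ is at most $C(1+|t|)^2$ on that cube and converges pointwise to $\rho^2H[t]/2$.

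By Lemma 4 and Montel's theorem, along a subsequence each $G_{n,j}$ converges near the origin, with all derivatives, to an analytic function $G_j$. On the nonnegative orthant near the origin, $0\le G_j\le\rho^2H/2$. Thus $G_j$ has no constant or linear term. Let $B_j$ be its quadratic term, so that $\sum_jB_j=\rho^2H/2$. There are four cases.

- If $o_j(a)=0$, then $h_j>0$ near $a$. Hence $G_j\ge0$ on a full real neighborhood of the origin, and $B_j$ is positive semidefinite.
- If $o_j(a)=1$, then $\nu^2h_j(\pi_n(\rho t/\nu^2))$ converges to a nonzero linear form $\ell$. Since $\sigma_{n,j}\ge0$ everywhere, $\ell G_j\ge0$ near the origin. The cubic form $\ell B_j$ is then nonnegative and odd, so $B_j=0$.
- If $o_j(a)=2$, then the Hessian of $G_{n,j}$ at the origin is $\rho^2\sigma_{n,j}(a_n)H_j(a_n)$. As $H_j(a_n)\to H_j(a)\ne0$, the form $B_j$ is a nonnegative multiple of $H_j(a)$.
- If $o_j(a)=3$, then that Hessian is zero, and $B_j=0$.

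Summation gives (9). For $h=g$, the order of $g_j$ is zero if $j\notin J$, one if $j\in I$, and three if $j\in J\setminus I$. *Q.E.D.*

### 5.4. *Completing the Proof*

PROOF OF THEOREM 1: Let $\xi=(\theta,c)\in\Omega$. If $H$ is positive definite, then all zeros of the regret are definite, and Lemma 1 gives exactness. Otherwise $H$ has a negative eigenvalue by Proposition 3. In that case $I=I(a^*)\ne\emptyset$, because $a^*$ is strict.

*Lower bound.* Suppose that $\liminf_d d^2(U^*-U_d)=0$. Then there are degrees $d_n$, positive numbers $\delta_n\to0$, and feasible pairs $x_n'$ with $f_{x_n'}\in\mathcal M_{d_n}(g)$ that lose at most $\delta_n^2d_n^{-2}$.

We use the variational argument of Ekeland (1974). The continuous function
$$\Delta_n(\theta')=\Phi(\theta',c)-U(x_n')-\theta'\cdot\phi(x_n')$$
is nonnegative, and $\Delta_n(\theta)\le\delta_n^2d_n^{-2}$. Let $\theta_n$ minimize $\Delta_n(\theta')+\delta_nd_n^{-2}|\theta'-\theta|$. Then $|\theta_n-\theta|\le\delta_n$, so $(\theta_n,c)\in\Omega$ for large $n$. With $x_n=x(\theta_n,c)$, minimality gives
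$$|\phi(x_n)-\phi(x_n')|=|\nabla\Delta_n(\theta_n)|\le\delta_nd_n^{-2}.$$
Thus $d_n^2|x_n-x_n'|\to0$. The pairs $x_n$ converge to $x^*$ and eventually have the same sets $I$ and $J$. Proposition 4 shows that $H$ is positive semidefinite, a contradiction.

*Upper bound.* We first make Lemma 2 locally uniform. Consider a connected component of $\Omega$ on which $I\ne\emptyset$. For a rational strictly copositive $Q$ and positive integers $e,d_0$, consider the parameters in this component for which some sum of squares $\tau$ of degree at most $2d_0$ gives $f_1,f_2\in\mathcal M_{d_0}(g)$. These countably many sets are semi-algebraic, and by Lemma 2 they cover the component. The union of their interiors therefore has full measure in it. We may assume that $\xi$ lies in one such interior.

Let $s=Cn^{-2}$ as in Lemma 3, with $n$ large and even. Let $x_s$ be the solution of problem $\xi_s=(\theta,c-es\,p_I)$, and let $f$ be its regret in that problem. Since $p_I$ vanishes at the recommended action, $x_s$ also satisfies the participation constraint of problem $\xi$. Its regret in problem $\xi$ is
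$$f+es\,p_I=(1-s)f_1+sf_2+\tau\big(Q(g_I)+sp_I\big),$$
which belongs to $\mathcal M_{d_0+Cn}(g)$. Since $\Phi$ is smooth,
$$U_{d_0+Cn}\ge\Phi(\xi_s)\ge\Phi(\xi)-O(n^{-2}).$$
Monotonicity of $U_d$ in $d$ completes the proof. *Q.E.D.*

## 6. PROOF OF THEOREM 2

### 6.1. *Making a Copositive Form Optimal*

PROPOSITION 5: *Let $a^0\in A$ have $J(a^0)=\{1,\dots,k\}$ with $k\ge1$. Let $Q$ be copositive on $\mathbb R^k$, let $\delta>0$, and put*
$$f^0(b)=Q(g_1(b),\dots,g_k(b))+\delta|b-a^0|^2.$$
*There is a limited liability problem with $k+1$ outcomes whose sufficiently small perturbations have the following properties.*

(1) *The solution $\tilde x=(\tilde w,\tilde a)$ is unique, and $I(\tilde a)=J(\tilde a)=\{1,\dots,k\}$. As the size of the perturbation tends to zero, $\tilde a\to a^0$ and the critical Hessian $H$ tends to the Hessian of $f^0$ at $a^0$, both computed in the chart at $a^0$.*

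(2) *If $h$ is an extension for which no $\gamma>0$ satisfies (4), then $H$ has the form (9) at $\tilde a$.*

PROOF: *Step 1: The problem.* Let $\beta=1/(3k)$. Outcome $i\in\{1,\dots,k\}$ has probability $\mu_i(a)=\beta(2-g_i(a))$ and yields output $\bar s$, to be chosen large. Outcome $0$ has the remaining probability and yields nothing. The effort cost is $f^0+\sum_{i\ge1}\mu_i$, and $\underline V=-1$. With $u_i=w_i-w_0-1$, we have
$$V=w_0+\sum_{i=1}^k\mu_i(a)u_i-f^0(a).$$
The pair $x^0=((0,1,\dots,1),a^0)$ has regret $f^0$ and a slack participation constraint. Furthermore,
$$U(x^0)-U(x)=(\bar s-1)\beta\sum_{i=1}^kg_i(a)+\sum_{i=1}^k\mu_i(a)u_i+w_0.\tag{11}$$

In the chart at $a^0$, define
$$\lambda_i=-\partial_{y_i}V=\beta u_i+\partial_{y_i}f^0,\qquad\zeta=-\partial_zV=\partial_zf^0.$$
Since $\partial_z^2f^0(a^0)$ is positive definite, $X=(y,w_0,\lambda,\zeta)$ is a coordinate system centered at $x^0$. It does not depend on $\bar s$. Every incentive compatible pair with action near $a^0$ satisfies
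$$y\ge0,\qquad w_0\ge0,\qquad\lambda\ge0,\qquad\zeta=0.\tag{12}$$

At $X=0$, the partial derivatives of $U$ with respect to $w_0$ and $\lambda_i$ are $-1$ and $-2$. By (11), there is a box around $X=0$, independent of $\bar s$, on which the partial derivatives with respect to $y_i$, $w_0$, and $\lambda_i$ are at most $-1/2$ for all large $\bar s$. Thus $x^0$ is the unique best pair in the box that satisfies (12).

Now let $x$ be any incentive compatible pair with $U(x)\ge U(x^0)$. By (11), $\sum_{i\le k}g_i(a)=O(1/\bar s)$. The agent does not prefer $a^0$ to $a$, so
$$\delta|a-a^0|^2\le f^0(a)\le-\beta\sum_{i\le k}u_ig_i(a)=O(1/\bar s).$$
As $\bar s\to\infty$, the condition $\lambda\ge0$ therefore gives $u_i\ge-o(1)$. Then (11) forces $u\to0$ and $w_0\to0$, uniformly over such pairs. For large $\bar s$, the pair $x$ lies in the box and so equals $x^0$. Fix such an $\bar s$.

*Step 2: Perturbations.* Given perturbed utilities $\tilde U$ and $\tilde V$, define $\tilde X$ using the derivatives of $\tilde V$. It is $C^1$ close to $X$. Shrink the box once. By the inverse function theorem, for all small perturbations $\tilde X$ has an inverse on the box that is $C^1$ close to $X^{-1}$ and whose image contains a fixed neighborhood of $x^0$. In these coordinates, the partial derivatives of $\tilde U$ with respect to $y_i$, $w_0$, and $\lambda_i$ are at most $-1/4$.

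Let $\tilde x=\tilde X^{-1}(0)$. This pair lies in $W\times A$ and satisfies the participation constraint. Its regret vanishes at $\tilde a$ together with its gradient, and it is $C^2$ close to $f^0$. The Hessian of $f^0$ at $a^0$ is positive on all nonzero vectors with nonnegative $y$-part. Taylor's formula therefore shows that the regret is nonnegative on a fixed neighborhood of $a^0$ in $A$. On the rest of $A$, the function $f^0$ is bounded away from zero. Hence $\tilde x$ is feasible.

As the perturbation vanishes, every limit point of solutions is incentive compatible in the original problem and has value at least $U(x^0)$. By Step 1, it equals $x^0$. For small perturbations, all solutions thus lie in the box, where (12) makes $\tilde x$ the unique solution. This proves (1).

*Step 3: Near-optimal pairs.* Fix a small perturbation, and suppose that no $\gamma$ satisfies (4). Then there are degrees $d_n$, tolerances $\varepsilon_n\le d_n^{-4}/n$, and pairs $x_n'$ feasible in (2) such that
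$$\tilde U(x_n')>\tilde U(\tilde x)-d_n^{-2}/n.$$
Every limit point of $x_n'$ is a solution, so $x_n'\to\tilde x$.

The regret of $x_n'$ is at least $-\varepsilon_n$ on $A$. Consider deviations of length $\sqrt{\varepsilon_n}$ in the directions $+y_i$ and $\pm z_l$, or use (12) if $\varepsilon_n=0$. This gives $\lambda_i\ge-C\sqrt{\varepsilon_n}$ and $|\zeta|\le C\sqrt{\varepsilon_n}$ at $x_n'$. Since also $y\ge0$ and $w_0\ge0$, the mean value theorem yields
$$\tilde U(\tilde x)-\tilde U(x_n')\ge\tfrac14|\tilde X(x_n')|-C'\sqrt{\varepsilon_n}.$$
Hence $d_n^2|x_n'-\tilde x|\to0$. Proposition 4, with $x_n=\tilde x$, proves (2). *Q.E.D.*

Steps 2 and 3 apply unchanged to Example 1. There (5) shows that $U$ has negative partial derivatives in the coordinates $(y,w_0,\lambda)$ at the unique solution, and the regret has a single, strict zero. Its Hessian is indefinite, so the example is robustly inexact for $g$.

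### 6.2. *The Classification*

PROOF OF THEOREM 2: (1) If $|I|\le1$, then $E=K\cup(-K)$, so a strict zero is definite. Proposition 3 and Lemma 1 give exactness on $\Omega$.

(2) By Assumption 1, some $a^0\in A$ has exactly two active constraints. Apply Proposition 5 with $Q=y_1y_2$. For small $\delta$, the Hessian of $f^0$ at $a^0$ is negative at $y=(1,-1)$, $z=0$. The same holds for $H$ after any small perturbation. Thus (9) fails for $h=g$, and (4) holds.

(3) Let $\xi\in\Omega$. If $I(a^*)=\emptyset$, Lemma 1 applies. Otherwise Lemma 2 writes the regret as $f_1+\tau Q(g_I)$ with $f_1\in\mathcal M(g)$ and $|I|\le4$. By Proposition 2, $Q(g_I)$ is a sum of squares plus a nonnegative combination of products $g_ig_j$. Hence the regret lies in $\mathcal M(h)$.

(4) After relabeling, the set $Z=\{a\in A:J(a)=\{1,\dots,5\}\}$ is nonempty. In Proposition 5 we have $I=J$, so $\Gamma$ is open and $o_j$ is the ordinary order of vanishing, capped at three. Choose $a^0\in Z$ that minimizes $\sum_jo_j$. Orders are upper semicontinuous, so each $o_j$ is constant on $Z$ near $a^0$.

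Suppose that $o_j(a^0)=2$. Then $h_j$ and its gradient vanish on $Z$ near $a^0$. For such points $a$, the form $H_j(a)$ therefore involves only the five variables $y$. It is nonzero and continuous in $a$, and it is copositive because $h_j\ge0$ on $A$.

Replacing $y_1$ by $ry_1$ in the Horn form, for $r>0$, produces infinitely many distinct extreme rays of the copositive cone. None is spanned by a positive semidefinite form. Since $h$ is finite, we can choose one such form $Q$ that is not a multiple of any $H_j(a^0)$ with $o_j(a^0)=2$.

We claim that for $a\in Z$ close to $a^0$, no form in $y$ close to $2Q$ equals $P+\sum\alpha_jH_j(a)$ as in (9). Otherwise there would be such sums converging to $2Q$, at points $a_n\to a^0$. All summands are copositive, and the copositive cone is closed and contains no line, so the summands are bounded. Since $H_j(a^0)\ne0$, the coefficients are bounded as well. A subsequence gives
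$$2Q=P+\sum_{j:\,o_j(a^0)=2}\alpha_jH_j(a^0).$$
By extremality, each nonzero summand is a positive multiple of $Q$. This contradicts the choice of $Q$ and proves the claim.

Apply Proposition 5 with this $Q$ and a small $\delta$. For every small perturbation, $\tilde a\in Z$ is close to $a^0$, and the restriction of $H$ to the variables $y$ is close to $2Q$. By the claim, (9) fails, and so (4) holds. *Q.E.D.*

## 7. LIMITATIONS AND CONCLUSION

Genericity cannot be dropped from the upper bound. If $W$ in Example 1 is reduced to the single contract $(0,1,1)$, then $U_d=-\infty$ for every $d$. The generic statements use cost perturbations of degree at least $N+4$, and we do not know whether a degree independent of $N$ would suffice. We also give no bound on the exact degree or on the constants.

The lower bounds apply to open sets of problems and do not say how large those sets are. They concern certificates of the form (2) built from a fixed finite list of constraints. Certificates with denominators and methods that subdivide the action set are outside their scope. We have treated polynomial utilities only, whereas Renner and Schmedders (2015) also allow rational ones.

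Within these limits, the results show how far their multitask theorem can be improved. Generically, zero tolerance yields incentive compatible contracts within $O(d^{-2})$ of the optimum. Without corners, it generically yields the optimum itself. Once two constraints can bind together, the order $d^{-2}$ cannot be improved even for generic problems, and once five can, no finite set of redundant constraints improves it.
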